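\documentclass{article}

\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bw}{\bar w}
\newcommand{\tO}{\widetilde O}
\newcommand{\tL}{\widetilde L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Descent Despite Ringing: Perturbed Gradient Descent on Smooth Homogeneous Networks Finds Approximate KKT Points of the Sharpness-Constrained Squared Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
At the edge of stability, gradient descent with learning rate $\eta$ is believed to minimize the loss under the constraint that the sharpness is at most $2/\eta$. The Edge Flow model exposes an obstacle to proving this: the sharpness rings around the threshold, and the ringing could feed energy back into the loss. We prove a first-order form of the belief for $C^4$ homogeneous networks of any depth and width, trained with the squared loss. We assume that $\eta$ is small in terms of bounds on the derivatives of the network, that the iterates receive a tiny random perturbation, and that the initialization is stable, with controlled loss and norm. With high probability, every iterate then has sharpness at most $(2+\eta^{1/4})/\eta$. Outside a set of exceptional steps, whose size we bound, the iterates lie near approximate KKT points of the constrained problem, and the multiplier is the covariance of their oscillations. These statements hold for any fixed multiple of the natural training time, and for quasi-polynomially many steps under suitable weight decay or a coercive Jacobian. We assume nothing about the trajectory, the number of unstable eigenvalues, or the existence of a manifold of minimizers. The proof combines a discrete Lyapunov inequality suggested by Edge Flow with a pigeonhole argument over timescales.
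\end{abstract}

\section{Introduction}
\label{sec:intro}

When a neural network is trained by full-batch gradient descent (GD), the sharpness $S(w)=\lambda_{\max}(\nabla^2L(w))$ typically rises to $2/\eta$ and stays near this value, while the loss keeps falling over long periods \citep{cohen2021}. This regime is called the \emph{edge of stability} (EoS). \citet{damian2023} explained it by a feedback loop, \emph{self-stabilization}, and proposed that GD implicitly solves
\begin{equation}\label{eq:problem}
\min_w\; L(w)\qquad\text{subject to}\qquad S(w)\le 2/\eta .
\end{equation}
The Central Flow of \citet{cohen2025} is the projected gradient flow of this problem, and it predicts averaged trajectories well in experiments.

The mathematical support for \eqref{eq:problem} is much narrower. The coupling theorem of \citet{damian2023} treats one unstable eigenvalue, over a short horizon, under hypotheses on the trajectory. \citet{berthier2026} derives Central Flow formally for losses with a sharp valley, assuming that the limit stays stable. \citet{triggiano2026} proves an averaging principle for a structured class of losses whose unstable direction is fixed. Other results concern the neighborhood of a manifold of minimizers \citep{arora2022,lyu2022}, or classification losses, whose curvature eventually vanishes \citep{wu2024,tarmoun2026}. \citet{litman2026} shows in great generality that a weighted average of the curvature \emph{along the steps} tends to $2/\eta$, provided that the loss stays bounded and the steps are not square-summable. Finally, work on minima stability \citep{mulayoff2021,ahn2022,qiao2024} draws consequences from the constraint at a limit point, assuming that there is one. We know of no theorem that connects GD to \eqref{eq:problem} for a general class of deep networks, starting from initialization.

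The Edge Flow model of \citet{marion2026} shows where the difficulty lies. Like Rod Flow \citep{regis2026}, it describes the iterates as $\bw\pm xu$, with a center $\bw$, a unit direction $u$ that follows the top eigenvector, and a magnitude $x$. To second order in $x$,
\begin{equation}\label{eq:edgeflow}
\frac{d\bw}{dt}=-\nabla L(\bw)-\frac{x^2}{2}\,\nabla^3L(\bw)[u,u],
\qquad
\frac{dx}{dt}=\Big(S(\bw)-\frac2\eta\Big)x .
\end{equation}
Here the multiplier $x^2$ responds to the constraint with a delay. The sharpness therefore overshoots and \emph{rings}, with an amplitude that depends on the small base level $\varepsilon$ from which $x$ grows. Marion conjectures that the details of this ringing matter little for implicit regularization. The conjecture is delicate, because the loss is not monotone along \eqref{eq:edgeflow}. In a network with a nonzero residual, negative curvature can act as fast as the ringing itself. The obvious bound on the loss gained in one period is then as large as the descent achieved in that period (Section~\ref{sec:rescale}). This leads to the following question.

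\begin{center}
\emph{Does gradient descent on a deep network solve \eqref{eq:problem} in spite of the ringing?}
\end{center}

\paragraph{Contributions.} We give a positive answer at the level of first-order conditions. It applies to $C^4$ homogeneous networks with the squared loss, for small $\eta$, a tiny perturbation of the iterates, a stable initialization, and the horizons listed in Section~\ref{sec:setup}.

\begin{enumerate}
\item \textbf{Self-stabilization along the whole trajectory.} With high probability, GD does not diverge, and every iterate has sharpness at most $(2+\eta^{1/4})/\eta$. Any number of eigenvalues may reach the threshold.

\item \textbf{A characterization of the implicit regularization.} Outside a set of exceptional steps, the iterates are close to approximate KKT points of \eqref{eq:problem}. Up to a constant and a small fraction of the horizon, our bound on this set is the one that the descent lemma gives in the stable regime. This is a counterpart, for regression at EoS, of the theorem of \citet{lyu2020} on KKT points of the margin problem for homogeneous networks.

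\item \textbf{A substitute for the descent lemma.} We do not show that the ringing dies out, and we do not approximate GD by a flow. We show instead that a stretch of training on which the loss does not clearly fall has a range of timescales with almost no motion. Averaging over such a timescale restores descent (Section~\ref{sec:descent}).
\end{enumerate}

\noindent Section~\ref{sec:discussion} discusses what the result leaves open.

\section{Setting and Main Result}

\subsection{Setup and notation}
\label{sec:setup}

Norms are Euclidean or operator norms, and $\|\cdot\|_*$ is the trace norm. The map $f:\RR^d\to\RR^n$ collects the normalized outputs of a network on the training set, and $y\in\RR^n$ collects the normalized labels. We study
\[
L(w)=\tfrac12\|f(w)-y\|^2+\tfrac\lambda2\|w\|^2,
\qquad
w_{t+1}=w_t-\eta\nabla L(w_t)+\xi_t ,
\]
where the $\xi_t$ are independent and uniform in the ball of radius $\varepsilon$. The \emph{center} and the \emph{half-step} are
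\[
\bw_t=\tfrac12(w_t+w_{t+1}),\qquad \delta_t=\tfrac12(w_t-w_{t+1}).
\]
In the notation of Edge Flow, $\delta_t$ corresponds to $(-1)^tx_tu_t$.

Fix a degree $D\ge2$ and a constant $B\ge2$, and set
\[
R=\eta^{-1/(2D-2)},\qquad \Lambda=(\log(1/\eta))^B .
\]
Up to a constant, $R$ is the smallest norm at which a network of degree $D$ can have sharpness $2/\eta$. Gradient steps need of order $R^2/\eta$ iterations to travel this distance while lowering the loss by one, so we call $R^2/\eta$ the natural training time. Our assumptions are the following.

\begin{itemize}
\item[(A1)] \emph{Network.} The map $f$ is $C^4$ and satisfies $f(aw)=a^Df(w)$ for $a>0$. On the unit ball, $f$ and its first four derivatives have norm at most $B$. Also $\|y\|\le1$ and $0\le\lambda R^2\le B$.
\item[(A2)] \emph{Initialization.} $L(w_0)\le1$, $S(w_0)\le2/\eta$ and $\|w_0\|\le BR$.
\item[(A3)] \emph{Perturbation and dimension.} $e^{-\Lambda}\le\varepsilon\le\eta^4$ and $d\le e^{\Lambda}$.
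\item[(A4)] \emph{Horizon.} The number of steps $T$ is at most $e^{\Lambda}$, and at least one of the following holds:
\[
\text{(a) } T\le BR^2/\eta;\qquad
\text{(b) } \lambda R^2\ge1/B;\qquad
\text{(c) } \|\nabla f(w)\|\ge\|w\|^{D-1}/B\ \text{ for all } w .
\]
\end{itemize}

\subsection{The main theorem}

The constraint in \eqref{eq:problem} is the matrix inequality $\nabla^2L(w)\preceq\frac2\eta I$, so its multiplier is a positive semidefinite matrix $\Sigma$. We write $\nabla^3L(w)[\Sigma]$ for the gradient of $w\mapsto\tr(\Sigma\nabla^2L(w))$.

\begin{definition}[Approximate KKT point]
\label{def:kkt}
A point $\hat w$ is an \emph{$\alpha$-KKT point} of \eqref{eq:problem}, with multiplier $\Sigma\succeq0$, if
\[
\eta S(\hat w)\le2+\alpha,\qquad
R\,\big\|\nabla L(\hat w)+\tfrac12\nabla^3L(\hat w)[\Sigma]\big\|\le\alpha,\qquad
\big\|\big(\tfrac2\eta I-\nabla^2L(\hat w)\big)\Sigma\big\|_*\le\alpha .
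\]
\end{definition}

The large factor $R$ measures gradients against $1/R$, the slope of a loss that changes by one over distance $R$.

\begin{theorem}
\label{thm:main}
For all $D\ge2$, $B\ge2$ and $\alpha\in(0,1)$ there is $\eta_0(D,B,\alpha)>0$ with the following property. If $\eta\le\eta_0$ and \textup{(A1)--(A4)} hold, then with probability at least $1-e^{-\Lambda}$:
\begin{itemize}
\item[\textup{(i)}] \textbf{Self-stabilization.} For every $t\le T$, we have $\eta S(w_t)\le2+\eta^{1/4}$ and $\|w_t\|\le4DBR$.
\end{itemize}
On the same event there is a set of at most $9(D+1)R^2/(\eta\alpha^2)+\alpha T$ exceptional steps such that every other step $t\le T$ satisfies:
\begin{itemize}
\item[\textup{(ii)}] \textbf{Optimality conditions.} There is an $\alpha$-KKT point $\hat w$ with $\|\hat w-w_t\|\le\eta^{1/4}R$. Its multiplier $\Sigma$ is the average of $\delta_s\delta_s^\top$ over a window of steps just before $t$, and
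\begin{equation}\label{eq:amplitude}
\Big|\frac{2D-2}{\eta}\,\tr\Sigma+\ip{\nabla L(\hat w)}{\hat w}\Big|\le2DB\alpha .
\end{equation}
\item[\textup{(iii)}] \textbf{Edge or stationarity.} Either $|\eta S(w_t)-2|\le\eta^{1/4}$, or $R\|\nabla L(\hat w)\|\le\alpha$.
\item[\textup{(iv)}] \textbf{Long-run descent.} $L(\bw_t)\le L(\bw_s)+\alpha\big(1+\eta(t-s)/R^2\big)$ for every non-exceptional $s\le t$.
\end{itemize}
\end{theorem}

\paragraph{Networks that are covered.} Take inputs in the unit ball, and divide outputs and labels by the square root of the sample size. The conditions on $f$ in (A1) then hold for bias-free deep linear networks, for matrix and tensor factorizations, and for bias-free multilayer networks with activation $z^k$, or $\max(z,0)^k$ with $k\ge5$. All layers are trained. The constant $B$ depends on the depth and the activation, but not on the width or the sample size. Cases (a) and (b) of (A4) ask nothing more of the network, and case (a) allows $\lambda=0$.

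\paragraph{A small learning rate does not avoid the edge.} The threshold $\eta_0$ is uniform over data, including data that can only be fitted by very sharp networks. For example, let $f(w)=(w_1^2-w_2^2,\ \eta\|w\|^2)$, $y=(0,1)$ and $\lambda=0$. Every interpolator has sharpness at least $4/\eta$. Start on the line $w_1=w_2$ with $\eta\|w\|^2=1/4$, and remove the perturbation. The line is invariant, and $a=\eta\|w\|^2$ evolves by $a\mapsto a(1+2\eta^2(1-a))^2$. The sharpness therefore passes $3/\eta$ within $O(R^2/\eta)$ steps. Hence (i) is an effect of the oscillations, and it is false if $\varepsilon=0$; see \citet{berthier2026} for a similar obstruction.

\paragraph{The base level and the oscillation magnitude.} The perturbation plays the role of the base level of Edge Flow. The optimality conditions are the same over the whole range of $\varepsilon$ in (A3), which supports Marion's conjecture in this setting. Moreover, $\tr\Sigma$ is the time average of the squared oscillation magnitude. Equation~\eqref{eq:amplitude} computes it from one directional derivative, however many eigenvalues are at the edge.

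\paragraph{Comparison with the descent lemma.} For unperturbed GD on a nonnegative $(1/\eta)$-smooth loss, at most $2L(w_0)R^2/(\eta\alpha^2)$ steps have $R\|\nabla L(w_t)\|>\alpha$. Theorem~\ref{thm:main} gives the same count at EoS, up to a constant and the term $\alpha T$, with KKT points of \eqref{eq:problem} in place of stationary points.

\section{Derivation from the Two-Timescale Decomposition}
\label{sec:derivation}

\subsection{Rescaling and orders of magnitude}
\label{sec:rescale}

Replace $w$ by $w/R$ and $L$ by $R^{-2D}L$, and keep the same names. By homogeneity, the network $f$ is unchanged, the learning rate becomes $1$, and the Hessian is multiplied by $\eta$. Put $\kappa=R^{-D}\in[\eta,\eta^{1/2}]$, so that $R^2/\eta=\kappa^{-2}$. In the new units, and for small $\eta$,
\[
\|y\|\le\kappa,\qquad\lambda\le B\kappa^2,\qquad L(w_0)\le\kappa^2,\qquad S(w_0)\le2,
\]
and the perturbation has radius $\sigma\in[e^{-2\Lambda},\kappa^4]$. We use these units from now on.

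The letter $C$ and the symbol $O$ stand for constants that depend only on $D$ and $B$. The symbol $\tO$ also hides a fixed power of $\Lambda$. The symbol $o$ refers to $\eta\to0$, uniformly for fixed $D$, $B$ and $\alpha$. We always take $\eta$ small enough. In particular, $\Lambda$ exceeds any given constant, and $\tO(\kappa^a)=o(1)$ for each fixed $a>0$.

Write $L=\frac12\|r\|^2$ with $r(w)=(f(w)-y,\sqrt\lambda\,w)$, and let $H=\nabla^2L$. On the ball $\mathcal U$ of radius $3DB+2$, the first four derivatives of $r$ and $L$ are $O(1)$. Euler's identity $\nabla f(w)w=Df(w)$ gives
\begin{equation}\label{eq:euler}
\ip{\nabla L(w)}{w}=D\ip{f(w)-y}{f(w)}+\lambda\|w\|^2\ge2L(w)-\tfrac D2\kappa^2 .
\end{equation}
For $a>0$ we have $H(aw)=a^{2D-2}\nabla f^\top\nabla f+a^{D-2}\sum_i(a^Df_i-y_i)\nabla^2f_i+\lambda I$, with $f$ evaluated at $w$. Evaluating and differentiating at $a=1$ shows that, for $w\in\mathcal U$ with $L(w)=O(\kappa^2)$,
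\begin{equation}\label{eq:homog}
H(w)=\nabla f(w)^\top\nabla f(w)+O(\kappa),\qquad
\nabla^3L(w)[w]=(2D-2)H(w)+O(\kappa).
\end{equation}
Thus shrinking $w$ lowers all the large eigenvalues together. A related use of homogeneity appears in the study of catapults by \citet{meltzer2023}.

\paragraph{Why the ringing is an obstacle.} This paragraph is heuristic and is not used later. The loss varies by $\kappa^2$ over unit distances, so the typical force is $\kappa^2$. Equation~\eqref{eq:edgeflow} then rings with amplitude about $\kappa$ and period about $1/\kappa$, and one period achieves a descent of $\kappa^3$. But the residual creates negative curvature of order $\kappa$. Over a displacement $\kappa$, this curvature also changes the loss by $\kappa^3$. The two effects have the same order, so an estimate made period by period cannot decide between them.

\subsection{Dynamics of the center and of the oscillation}

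Define
\[
v_t=\bw_{t+1}-\bw_t,\qquad g_t=\nabla L(\bw_t),\qquad c_t=\tfrac12\nabla^3L(\bw_t)[\delta_t,\delta_t],\qquad M(w)=2I-H(w).
\]
Note that $\delta_{t+1}=-(\delta_t+v_t)$. Up to errors of size $\sigma$, the vectors $2\delta_t$ and $2\delta_{t+1}$ are the gradients at $\bw_t+\delta_t$ and $\bw_t-\delta_t$. Expanding their sum and their difference gives, for iterates in $\mathcal U$,
\begin{align}
v_t&=-g_t-c_t+O(\|\delta_t\|^3+\sigma),\label{eq:center}\\
v_t&=-M(\bw_t)\delta_t+O(\|\delta_t\|^3+\sigma).\label{eq:osc}
\end{align}
These are discrete forms of the two equations in \eqref{eq:edgeflow}. They describe descent in the center and ascent in the oscillation, which suggests using the squared distance to a feasible point as a Lyapunov function, as in \citet{arrow1958}. In discrete time it needs a correction. For a reference point $z$, let
\begin{align*}
\tL_t&=L(\bw_t)+\tfrac12\delta_t^\top M(\bw_t)\delta_t,\\
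V_t(z)&=\|\bw_t-z\|^2+\tfrac12\|\delta_t\|^2+2\big(\tL_t-L(z)\big),\\
F_t(z)&=2\big(L(\bw_t)-L(z)\big)+\delta_t^\top M(z)\delta_t .
\end{align*}

\begin{lemma}
\label{lem:lyap}
Suppose that $z,w_t,w_{t+1},w_{t+2}\in\mathcal U$, and let $\varrho=\|\bw_t-z\|+\|\delta_t\|$. Then
\begin{align}
\tL_{t+1}-\tL_t&\le-\tfrac34\|v_t\|^2+C(\|\delta_t\|^4+\sigma),\label{eq:tL}\\
V_{t+1}(z)-V_t(z)&\le-F_t(z)+C\big(\|r(z)\|\varrho^2+\varrho^4+\sigma\big),\label{eq:V}\\
2\big(\tL_t-L(z)\big)&=F_t(z)+O(\varrho^3).\label{eq:F}
\end{align}
\end{lemma}

\begin{proof}
We drop the index $t$ and write $M=M(\bw)$. By \eqref{eq:osc}, $\|v\|\le C(\|\delta\|+\sigma)$. Up to errors $O((\|\delta\|^2+\sigma)\|v\|)$, equations \eqref{eq:center} and \eqref{eq:osc} give respectively
\begin{align*}
L(\bw+v)-L(\bw)&=-\|v\|^2+\tfrac12v^\top H(\bw)v=-\tfrac12v^\top Mv,\\
\tfrac12(\delta+v)^\top M(\bw+v)(\delta+v)-\tfrac12\delta^\top M\delta&=-\|v\|^2+\tfrac12v^\top Mv .
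\end{align*}
Adding these and applying Young's inequality proves \eqref{eq:tL}. Next, $\nabla^3L(\bw)[\bw-z]=H(\bw)-H(z)+O(\varrho^2)$. Hence, up to errors $O(\varrho^4+\sigma)$,
\begin{align*}
\|\bw+v-z\|^2-\|\bw-z\|^2&=-2\ip{g}{\bw-z}-\delta^\top\big(H(\bw)-H(z)\big)\delta+\|v\|^2,\\
\tfrac12\|\delta+v\|^2-\tfrac12\|\delta\|^2&=\delta^\top\big(H(\bw)-2I\big)\delta+\tfrac12\|v\|^2 .
\end{align*}
The terms in $H(\bw)$ cancel in the sum, and twice \eqref{eq:tL} cancels $\frac32\|v\|^2$. Moreover,
\[
\ip{g}{\bw-z}\ge\ip{r(\bw)}{r(\bw)-r(z)}-C\|r(\bw)\|\varrho^2
=L(\bw)-L(z)+\tfrac12\|r(\bw)-r(z)\|^2-C\|r(\bw)\|\varrho^2 .
\]
Bounding $\|r(\bw)\|$ by $\|r(z)\|+\|r(\bw)-r(z)\|$ and using Young's inequality gives \eqref{eq:V}. Finally, \eqref{eq:F} holds because $H$ is Lipschitz.
\end{proof}

\subsection{Self-stabilization over one epoch}
\label{sec:epochs}

Let $\gamma_*=\Lambda^{16}\kappa$. We call a pair $(s,\gamma)$ of a time $s\le T$ and a scale $\gamma\ge\gamma_*$ \emph{admissible} if
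\begin{align}
&\|\delta_s\|\le\gamma,\qquad S(\bw_s)\le2+\gamma,\label{eq:adm1}\\
&\gamma\le\kappa^{1/2},\qquad L(\bw_s)\le(D+1)\kappa^2,\qquad\|w_s\|\le3DB.\label{eq:adm2}
\end{align}
The next result says that ringing of size $\gamma$ subsides unless the loss pays for it. It is proved in Appendix~\ref{app:epoch}, and it is the only place where randomness is used.

\begin{proposition}
\label{prop:epoch}
With probability at least $1-e^{-\Lambda}$, for every admissible pair $(s,\gamma)$ there is a time $s'\in(s,s+\Lambda^{16}/\gamma]$ such that $\|\bw_t-\bw_s\|+\|\delta_t\|\le C\gamma$ for $s\le t\le s'$, and one of the following holds.
\begin{itemize}
\item \emph{The loss drops:} $L(\bw_{s'})\le L(\bw_s)-\gamma^3/\Lambda^{10}$.
\item \emph{The ringing subsides:} $s'\ge s+1/\gamma$, and
\[
L(\bw_{s'})\le L(\bw_s)+\frac{2\gamma^3}{\Lambda^{15}},\qquad
\|\delta_{s'}\|\le\frac\gamma\Lambda,\qquad
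S(\bw_{s'})\le2+\frac\gamma\Lambda,\qquad
\|v_{s'}\|\le\Lambda^3\gamma^2 .
\]
\end{itemize}
\end{proposition}

We work on this event from now on. Starting from $(s_0,\gamma^{(0)})=(0,\gamma_*)$, we apply the proposition repeatedly for as long as the current pair is admissible. This cuts time into \emph{epochs} $[s_k,s_{k+1})$. The next scale is $\gamma^{(k+1)}=\Lambda\gamma^{(k)}$ if the loss drops, and $\max(\gamma^{(k)}/\Lambda,\gamma_*)$ if the ringing subsides. Both choices preserve \eqref{eq:adm1}, and Section~\ref{sec:proof} shows that \eqref{eq:adm2} persists. We write $\gamma_t$ for the scale of the epoch containing $t$, so that
\begin{equation}\label{eq:within}
\|\delta_t\|\le C\gamma_t,\qquad \max\big(S(\bw_t),S(w_t)\big)\le2+C\gamma_t .
\end{equation}

A \emph{rest epoch} is one in which the ringing subsides at the smallest scale $\gamma_*$. Its endpoint is a \emph{rest time}. At a rest time $\|v_t\|=\tO(\kappa^2)$, so \eqref{eq:center} and \eqref{eq:osc} give
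\begin{equation}\label{eq:rest}
\|g_t\|=\tO(\kappa^2),\qquad|\tL_t-L(\bw_t)|=\tO(\kappa^3).
\end{equation}
Consider the potential
\[
\Phi_k=L(\bw_{s_k})+(\gamma^{(k)})^3/\Lambda^{14}.
\]
By Proposition~\ref{prop:epoch}, a rest epoch raises $\Phi$ by at most $2\gamma_*^3/\Lambda^{15}$. Any other epoch lowers it by at least $(\gamma^{(k)})^3/\Lambda^{15}$. So the loss can rise by at most $\tO(\kappa^4)$ per step. This is not good enough, since the descent that we want to detect is of order $\kappa^4$ per step.

\subsection{Descent over many epochs}
\label{sec:descent}

Let $N=\lceil\kappa^{-1.06}\rceil$ and $Q=\kappa^4N$. Starting at the first rest time, we group epochs into \emph{blocks}. A block ends at the first rest time that comes at least $N$ steps after its start. A block contains at most $N\gamma_*+1$ rest epochs. So do an unfinished block and the initial stretch up to the first rest time. For any run of consecutive epochs inside one of these stretches, of total length $N'$, we therefore have
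\begin{equation}\label{eq:budget}
\Lambda^{33}\kappa^4N'\le\Lambda^{-31}\sum_t\gamma_t^4\le\Lambda^{-15}\sum_k(\gamma^{(k)})^3\le-\Delta\Phi+\tO(Q).
\end{equation}
Here $\Delta$ denotes the final value minus the initial value, and the middle inequality uses the bound on the length of an epoch. Over a whole block, $\Delta\Phi$ equals the change $\Delta L$ of the loss at the center. We call a block of length $N'$ \emph{steep} if $\Delta L\le-\kappa^4N'$, and \emph{flat} otherwise.

In the rest of this section we fix a flat block and shift time so that it is $[0,N']$.

\begin{lemma}
\label{lem:flat}
In a flat block, $N'=\tO(N)$ and $\sum_{0\le t<N'}(\gamma_t^4+\|v_t\|^2+\|g_t\|^2)=\tO(Q)$. For $s,t\in[0,N']$,
\[
\gamma_t=\tO(\kappa^{0.98}),\quad
\|\bw_t-\bw_s\|=\tO(\kappa^{0.94}),\quad
|L(\bw_t)-L(\bw_s)|=\tO(Q),\quad
\|r(\bw_t)-r(\bw_s)\|\le\kappa^{1.2},
\]
and
\begin{equation}\label{eq:trap}
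\ip{g_t+g_s}{\bw_t-\bw_s}=2\big(L(\bw_t)-L(\bw_s)\big)+\tO(\kappa^{3.08}).
\end{equation}
For $0\le t<N'$,
\begin{equation}\label{eq:radial}
\|\delta_t\|^2+\ip{g_t}{\bw_t}\le-\ip{v_t}{\bw_0}+\kappa^{0.9}\|v_t\|+\kappa^{2.9}.
\end{equation}
\end{lemma}

\begin{proof}
Insert $-\Delta\Phi\le\kappa^4N'$ into \eqref{eq:budget}. This gives $N'=\tO(N)$, and shows that both sums in \eqref{eq:budget} are $\tO(Q)=\tO(\kappa^{2.94})$. The bound on $\gamma_t$ follows. Summing \eqref{eq:tL} and using \eqref{eq:rest} at both ends bounds $\sum\|v_t\|^2$, and then \eqref{eq:center} bounds $\sum\|g_t\|^2$. By Cauchy--Schwarz, the center moves by $\tO(\sqrt{NQ})$, and its loss changes by at most $\sum(\|g_t\|\|v_t\|+C\|v_t\|^2)=\tO(Q)$. In particular, $r_t:=r(\bw_t)$ is $O(\kappa)$ throughout the block.

Let $h=\bw_t-\bw_s$ and $J_t=\nabla r(\bw_t)$. Both $J_th$ and $J_sh$ equal $r_t-r_s+O(\|h\|^2)$, and $\max_t\|g_t\|=\tO(\kappa^{1.47})$. Hence
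\[
\|r_t-r_s\|^2=\ip{g_t-g_s}{h}+O(\kappa\|h\|^2)=\tO(\kappa^{2.41}).
\]
For \eqref{eq:trap}, write
\[
\ip{g_t+g_s}{h}=\ip{r_t+r_s}{\tfrac12(J_t+J_s)h}+\tfrac12\ip{r_t-r_s}{(J_t-J_s)h}.
\]
The trapezoid rule gives $\frac12(J_t+J_s)h=r_t-r_s+O(\|h\|^3)$, and the last term is $O(\kappa^{1.2}\|h\|^2)$.

Finally, \eqref{eq:homog} and \eqref{eq:osc} give
\[
\ip{c_t}{\bw_t}=(D-1)\big(2\|\delta_t\|^2+\ip{\delta_t}{v_t}\big)+O(\kappa\|\delta_t\|^2+\gamma_t^4)\ge\|\delta_t\|^2-C\|v_t\|^2-C\gamma_t^4 .
\]
Take the inner product of \eqref{eq:center} with $\bw_t$. Since $\|v_t\|$ and $\|\bw_t-\bw_0\|$ are $\tO(\kappa^{0.94})$, and $\gamma_t^3=\tO(\kappa^{2.94})$, we obtain \eqref{eq:radial}.
\end{proof}

We now extend $v$, $g$, $c$ and $\delta$ by zero outside $[0,N')$, and regard them as elements of $\ell^2(\mathbb Z;\RR^d)$. Norms and inner products of whole sequences are taken in this space. By Lemma~\ref{lem:flat}, $\|v\|$, $\|g\|$ and $\|c\|$ are $\tO(\sqrt Q)$. We extend $\bw$ by constants on both sides of the block. Let $A_p$ be the moving average over the previous $p$ steps:
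\[
(A_pv)_t=\frac1p\sum_{i=1}^pv_{t-i}=\frac{\bw_t-\bw_{t-p}}{p}.
\]

\begin{proposition}
\label{prop:descent}
For every flat block there is an integer $p\in[\kappa^{-1.03},\kappa^{-1.05}]$ such that
\[
\Delta L\le-\tfrac12\|A_pv\|^2+o(\kappa^4N').
\]
\end{proposition}

\begin{proof}
The first three steps hold for every $p$ in the stated range.

\emph{Step 1: the energy balance survives averaging.} Direct computation gives
\[
p^2(A_p^*A_pv)_s=\sum_{k=1}^{p-1}(\bw_{s+k}-\bw_{s-k})+(\bw_{s+p}-\bw_s).
\]
For $k<p$, shifting the index and applying \eqref{eq:trap} gives
\[
\sum_{s\in\mathbb Z}\ip{\nabla L(\bw_s)}{\bw_{s+k}-\bw_{s-k}}
=\sum_{s\in\mathbb Z}\ip{\nabla L(\bw_s)+\nabla L(\bw_{s+k})}{\bw_{s+k}-\bw_s}
=2k\,\Delta L+\tO(N\kappa^{3.08}).
\]
The term $\bw_{s+p}-\bw_s$ is bounded by Cauchy--Schwarz. Since $\Delta L=\tO(Q)$, we get
\[
\sum_{s\in\mathbb Z}\ip{\nabla L(\bw_s)}{(A_p^*A_pv)_s}=\Delta L+\tO(N\kappa^{3.08}/p)+\tO(Q/p)=\Delta L+o(Q).
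\]
At most $2p$ nonzero terms of this sum lie outside $[0,N')$. By \eqref{eq:rest}, they contribute $\tO(\kappa^2\sqrt{pQ})=o(Q)$. Thus $\ip{A_pg}{A_pv}=\Delta L+o(Q)$. By \eqref{eq:center}, $\|g+v+c\|=\tO(\kappa^{0.98}\sqrt Q)$, so
\begin{equation}\label{eq:step1}
\Delta L=-\|A_pv\|^2-\ip{A_pc}{A_pv}+o(Q).
\end{equation}

\emph{Step 2: the vectors $c_t$ are almost outward normals.} The earlier center $\bw_{t-p}$ is almost feasible, by \eqref{eq:within}. Together with \eqref{eq:osc}, this gives, for $0\le t<N'$,
\begin{align*}
2\ip{c_t}{\bw_t-\bw_{t-p}}&=\delta_t^\top\big(H(\bw_t)-H(\bw_{t-p})\big)\delta_t+\tO(\kappa^{1.88}\gamma_t^2)\\
&\ge-\|\delta_t\|\|v_t\|-\tO(\kappa^{0.98}\gamma_t^2).
\end{align*}
By Cauchy--Schwarz, $\sum\gamma_t^2=\tO(\kappa^2N)$ and $\sum\|\delta_t\|\|v_t\|=\tO(\kappa^3N)$. Hence
\begin{equation}\label{eq:step2}
\ip{c}{A_pv}\ge-\tO(\kappa^{2.98}N/p)\ge-o(Q).
\end{equation}

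\emph{Step 3: the averaged multiplier is controlled by the averaged speed.} We have $\|c_t\|\le C\|\delta_t\|^2$, and $\ip{g_t}{\bw_t}\ge-C\kappa^2$ by \eqref{eq:euler}. Averaging \eqref{eq:radial} and taking $\ell^2$ norms gives
\begin{equation}\label{eq:step3}
\|A_pc\|\le C\|A_pv\|+C\kappa^2\sqrt{N'} .
\end{equation}
It is essential below that no power of $\Lambda$ appears here.

\emph{Step 4: choice of the timescale.} To use \eqref{eq:step2} in \eqref{eq:step1}, we need two well-separated timescales on which the averaged velocities agree. We find them by pigeonhole, as in quantitative differentiation \citep[see][]{cheeger2012}. Let
\[
b=\Big\lceil e^{\sqrt{\log(1/\kappa)}}\Big\rceil,\qquad
j_*=\Big\lfloor\tfrac1{200}\sqrt{\log(1/\kappa)}\Big\rfloor,\qquad
p_j=\lceil\kappa^{-1.03}\rceil\,b^j\quad(0\le j\le3j_*).
\]
Every $p_j$ is in the allowed range, and $\tO(1/b)=o(1)$. Let $v^j$ be the orthogonal projection of $v$ onto the Fourier frequencies $|\omega|\le1/p_j$, and put $E_j=\kappa^4N'+\|v^j\|^2$. The sequence $E_j$ is nonincreasing, and $\log(E_0/E_{3j_*})=O(\log\Lambda)=o(j_*)$. So there is an index $j$ with
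\[
\|v^j-v^{j+3}\|^2=E_j-E_{j+3}=o(E),\qquad\text{where }E:=E_{j+3}.
\]
Take $p=p_{j+1}$ and $q=p_{j+2}$. On $[-\pi,\pi]$, the Fourier multiplier $a_p$ of $A_p$ satisfies
\[
|a_p(\omega)-1|\le p|\omega|,\qquad|a_p(\omega)|\le\min\Big(1,\frac{\pi}{p|\omega|}\Big),
\]
and similarly for $q$. Splitting $v$ into $v^{j+3}$, $v^j-v^{j+3}$ and $v-v^j$, we find
\begin{equation}\label{eq:agree}
\|A_pv-v^{j+3}\|+\|A_qv-v^{j+3}\|\le2\|v^j-v^{j+3}\|+C\|v\|/b=o(\sqrt E).
\end{equation}
The multiplier bounds also give $\|(A_p^*-I)A_q\|\le\pi/b$. By \eqref{eq:step3} and \eqref{eq:agree}, $\|A_pc\|\le C\sqrt E$. Therefore
\[
\ip{A_pc}{A_pv}=\ip{A_pc}{A_qv}+o(E)=\ip{c}{A_qv}+\tO(Q/b)+o(E)\ge-o(E),
\]
where the last step is \eqref{eq:step2} with $q$ in place of $p$. Now \eqref{eq:step1} gives $\Delta L\le-\|A_pv\|^2+o(E)$. By \eqref{eq:agree}, $E\le2(\kappa^4N'+\|A_pv\|^2)$, and the proposition follows.
\end{proof}

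\section{Proof of the Main Theorem}
\label{sec:proof}

\subsection{The epochs never stop}

Since $L(w_0)\le\kappa^2$, we have $\|\delta_0\|\le C\kappa$ and $S(\bw_0)\le2+C\kappa$. Expanding around $w_0$, and using $\nabla L(w_0)=2\delta_0+O(\sigma)$ and $S(w_0)\le2$, gives $L(\bw_0)\le L(w_0)+O(\kappa^3)$. So $(0,\gamma_*)$ is admissible and $\Phi_0\le(1+o(1))\kappa^2$. Suppose that the epochs have been built up to a time $s_k\le T$. We verify \eqref{eq:adm2} at $s_k$.

\paragraph{The loss and the scale.} We claim that $\Delta L\le0$ for every block that starts with $L\ge D\kappa^2$. This is clear for steep blocks. In a flat block, Lemma~\ref{lem:flat} and \eqref{eq:euler} give $\ip{g_t}{\bw_t}\ge2\kappa^2$ throughout. Summing \eqref{eq:radial} then shows that $\|\sum_tv_t\|\ge\kappa^2N'/C$. We have $\sum_tv_t=\sum_t(A_pv)_t$, and the second sum has at most $2N'$ nonzero terms. Hence $\|A_pv\|^2\ge\kappa^4N'/C$, and the claim follows from Proposition~\ref{prop:descent}.

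By \eqref{eq:budget}, $\Phi$ rises by at most $\tO(Q)=o(\kappa^2)$ within the initial stretch or within any block, finished or not. By the claim and induction, every block therefore starts with $L\le(D+\frac12)\kappa^2$. Consequently $\Phi_k\le(D+1)\kappa^2$, that is,
\begin{equation}\label{eq:scale}
L(\bw_{s_k})\le(D+1)\kappa^2,\qquad\gamma^{(k)}=\tO(\kappa^{2/3}).
\end{equation}

\paragraph{The norm.} By \eqref{eq:homog}, \eqref{eq:adm1} and the bound on the motion within an epoch, $\|\nabla f(w_t)\|^2\le2+o(1)$ for all $t\le s_k$. In case (c) of (A4), this gives $\|w_{s_k}\|\le2B$. In case (b) we have $\lambda\ge\kappa^2/B$, so \eqref{eq:scale} gives $\|\bw_{s_k}\|^2\le2B(D+1)$. In case (a), put $e_t=\|f(w_t)-y\|$. Then $\|\nabla L(w_t)\|^2\le3e_t^2+O(\kappa^4)$, and the identity in \eqref{eq:euler} gives
\[
\|w_{t+1}\|^2-\|w_t\|^2\le-(2D-3)e_t^2+2D\kappa e_t+O(\kappa^4)\le2D^2\kappa^2 .
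\]
Since $T\le B\kappa^{-2}$, we get $\|w_{s_k}\|^2\le B^2+2D^2B$. In each case $\|w_{s_k}\|\le3DB$.

The epochs thus cover $[0,T]$. Part (i) follows from \eqref{eq:within}, \eqref{eq:scale} and $\kappa^{2/3}\le\eta^{1/3}$.

\subsection{Counting the exceptional steps}

Consider the blocks contained in $[0,T]$. We call a step $t$ \emph{regular} if it lies in a flat block, is not among the first $p$ steps of that block, and satisfies $\|(A_pv)_t\|\le\alpha\kappa^2/2$. Here $p$ is given by Proposition~\ref{prop:descent}. All other steps are exceptional.

Sum $\Delta L$ over the blocks. Since $L\ge0$, we obtain
\[
\kappa^4\sum_{\text{steep}}N'+\frac12\sum_{\text{flat}}\|A_pv\|^2\le(D+1)\kappa^2+o(\kappa^4T).
\]
So at most $8(D+1)\alpha^{-2}\kappa^{-2}+o(T)$ steps lie in steep blocks or fail the bound on $A_pv$. The first $p$ steps of the flat blocks number $o(T)$ in total, because $p=o(N)$. By \eqref{eq:budget} and $\Phi\ge0$, the initial stretch and the last unfinished block have length $o(\kappa^{-2})$. This proves the bound on the number of exceptional steps.

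Part (iv) follows as well. Every block has $\Delta L\le o(\kappa^4N')$, and the loss at the center varies by $o(\kappa^2)$ inside a flat block.

\subsection{Construction of the KKT point}

Fix a regular step $t$. Let $\avg$ denote the average over $s\in[t-p,t)$, and let $\Sigma=\avg\delta_s\delta_s^\top$. By Lemma~\ref{lem:flat}, $\avg\|v_s\|^2=\tO(Q/p)=\tO(\kappa^{3.97})$. Averaging \eqref{eq:radial} and \eqref{eq:center}, and using \eqref{eq:euler}, gives
\begin{equation}\label{eq:avg}
\tr\Sigma\le C\kappa^2,\qquad\|\avg g_s+\avg c_s\|\le\big(\alpha/2+o(1)\big)\kappa^2 .
\end{equation}

We next find a single point whose gradient is close to $\avg g_s$. Let $m=\avg\bw_s$, $\bar r=\avg r(\bw_s)$ and $J=\nabla r(m)$. First-order terms average to zero around $m$, so both $e:=r(m)-\bar r$ and $\avg\nabla r(\bw_s)-J$ are $\tO(\kappa^{1.88})$. By Lemma~\ref{lem:flat},
\[
\avg g_s=\big(\avg\nabla r(\bw_s)\big)^\top\bar r+\avg\big[(\nabla r(\bw_s)-J)^\top(r(\bw_s)-\bar r)\big]=J^\top\bar r+\tO(\kappa^{2.14}).
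\]
Define
\[
\hat w=m-h,\qquad h=(J^\top J+\kappa I)^{-1}J^\top e .
\]
Then $\|h\|\le\|e\|/\sqrt\kappa=\tO(\kappa^{1.38})$ and $J^\top(e-Jh)=\kappa h$. Since $r(\hat w)=\bar r+e-Jh+O(\|h\|^2)=O(\kappa)$,
\[
\nabla L(\hat w)=J^\top\bar r+\kappa h+O(\kappa\|h\|+\|h\|^2)=\avg g_s+o(\kappa^2).
\]
The point $\hat w$ is within $\tO(\kappa^{0.94})$ of $w_t$ and of every center in the block. So $\avg c_s=\frac12\nabla^3L(\hat w)[\Sigma]+o(\kappa^2)$, and \eqref{eq:within} and \eqref{eq:avg} give
\begin{equation}\label{eq:kkt1}
S(\hat w)\le2+\kappa^{0.9},\qquad
\big\|\nabla L(\hat w)+\tfrac12\nabla^3L(\hat w)[\Sigma]\big\|\le\big(\alpha/2+o(1)\big)\kappa^2 .
\end{equation}
By \eqref{eq:osc} and Cauchy--Schwarz,
\begin{equation}\label{eq:kkt2}
\|M(\hat w)\Sigma\|_*\le\avg\Big[\big(\|v_s\|+\tO(\kappa^{0.94})\|\delta_s\|+C\sigma\big)\|\delta_s\|\Big]\le\kappa^{2.9}.
\end{equation}
Undoing the rescaling, the second and third quantities in Definition~\ref{def:kkt} are $\kappa^{-2}$ times the norms in \eqref{eq:kkt1} and \eqref{eq:kkt2}. Hence $\hat w$ is an $\alpha$-KKT point.

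By \eqref{eq:homog} and \eqref{eq:kkt2}, $\frac12\ip{\nabla^3L(\hat w)[\Sigma]}{\hat w}=(2D-2)\tr\Sigma+o(\kappa^2)$. Pairing the vector in \eqref{eq:kkt1} with $\hat w$, whose norm is at most $3DB+1$, gives \eqref{eq:amplitude}. This proves (ii).

For (iii), suppose that $S(w_t)<2-\eta^{1/4}$. Since $\eta^{1/4}\ge\kappa^{1/2}$, we have $M(\hat w)\succeq\frac12\kappa^{1/2}I$. Then \eqref{eq:kkt2} gives $\tr\Sigma\le2\kappa^{2.4}$, and \eqref{eq:kkt1} gives $\|\nabla L(\hat w)\|\le\alpha\kappa^2$. Together with (i), this completes the proof of Theorem~\ref{thm:main}.\qed

\section{Discussion}
\label{sec:discussion}

For smooth homogeneous networks, Theorem~\ref{thm:main} derives both the constraint and the first-order conditions of \eqref{eq:problem} from the perturbed dynamics. We close with its limitations.

\paragraph{Which KKT point is selected?} The theorem does not prove global optimality, convergence of the iterates, or that GD follows Central Flow or Edge Flow. It also allows GD to stay near an ordinary stationary point, such as the origin. Different base levels lead to the same optimality conditions, but they may lead to different solutions of them.

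\paragraph{Quantitative bounds.} The pigeonhole argument gains only a power of $\log(1/\eta)$, and we have not optimized any exponent. The resulting $\eta_0$ is far smaller than practical learning rates. We do not know whether the stationarity error $\alpha$ can be made polynomially small in $\eta$.

\paragraph{Other networks and losses.} Our assumptions exclude ReLU, non-homogeneous activations, and the cross-entropy loss. Apart from fixing the units and controlling the norm, homogeneity supplies a direction that lowers all the large eigenvalues at little cost in loss. Finding such a direction in other architectures would be a first step toward extending the proof.

\appendix

\section{Proof of Proposition~\ref{prop:epoch}}
\label{app:epoch}

\subsection{The role of the base level}

The following lemma adapts the coupling argument that \citet{jin2017} used for saddle points.

\begin{lemma}
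\label{lem:escape}
There is a constant $\theta=\theta(D,B)\in(0,1)$ such that, with probability at least $1-e^{-\Lambda}$, the following holds for all integers $s\le T+1/\kappa$ and $\ell\in[20\Lambda,1/\kappa]$. If $\|w_s\|\le3DB+1$, and $\|w_t-w_s\|\le\theta/\ell$ for all $t\in[s,s+\ell]$, then $S(w_s)\le2+20\Lambda/\ell$.
\end{lemma}

\begin{proof}
Fix $s$ and $\ell$, and condition on all perturbations except $\xi_s$. If the implication fails, then $\beta:=\|I-H(w_s)\|\ge1+20\Lambda/\ell$, so $\beta^{\ell-1}\ge e^{10\Lambda}$. Let $u$ be a unit eigenvector of $I-H(w_s)$ whose eigenvalue has modulus $\beta$.

Suppose that two values of $\xi_s$, differing by $au$ with $a\in\RR$, both lead to failure. The two trajectories differ by $au$ at time $s+1$. At each later step the difference is multiplied by a matrix $I-H(w_s)-\mathcal E_t$, where $\|\mathcal E_t\|\le C\theta/\ell\le1/(4\ell)$ if $\theta$ is small. The product of $\ell-1$ such matrices differs from $(I-H(w_s))^{\ell-1}$ by at most
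\[
\big(\beta+\tfrac1{4\ell}\big)^{\ell-1}-\beta^{\ell-1}\le\tfrac12\beta^{\ell-1}.
\]
The trajectories are within distance $1$ at time $s+\ell$, so $|a|\le2e^{-10\Lambda}$.

The failing values of $\xi_s$ thus meet each line parallel to $u$ in a set of diameter at most $2e^{-10\Lambda}$. The volumes of the unit balls in dimensions $d-1$ and $d$ have ratio at most $\sqrt d$. The failure probability is therefore at most $2e^{-10\Lambda}\sqrt d/\sigma\le2e^{-7\Lambda}$. A union bound over at most $3e^{2\Lambda}$ pairs $(s,\ell)$ concludes.
\end{proof}

We work on the event of this lemma, and fix an admissible pair $(s,\gamma)$.

\subsection{Confinement}

Set
\[
z=(1-\gamma)\bw_s,\qquad\ell=\lceil\Lambda^3/\gamma\rceil,\qquad\tau=\gamma^3/\Lambda^{10},\qquad\tau'=\gamma^3/\Lambda^{15}.
\]
Since $\|f(\bw_s)\|\le C\kappa$, homogeneity gives $\|r(z)-r(\bw_s)\|\le C\gamma\kappa$. Using \eqref{eq:homog} and $\kappa\le\gamma/\Lambda^{16}$, we get
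\[
|L(z)-L(\bw_s)|\le C\gamma\kappa^2=o(\tau'),\qquad
S(z)\le(1-\gamma)^2(2+\gamma)+C\kappa\le2-\gamma .
\]
Write $V_t=V_t(z)$, $F_t=F_t(z)$ and $\varrho_t=\|\bw_t-z\|+\|\delta_t\|$. Initially $\varrho_s\le C\gamma$ and $V_s\le C\gamma^2$.

Let $s_{\rm drop}$ be the first $t>s$ with $L(\bw_t)\le L(\bw_s)-\tau$. Cut the times from $s$ onward into windows of $2\ell$ steps. Call a window \emph{quiet} if it is not the first one and the mean of $F_t$ over it is at most $\tau'$. Let $s_{\rm quiet}$ be the first time after the first quiet window. A priori, either time may be infinite. For $s\le t<s_{\rm drop}$,
\begin{equation}\label{eq:Flower}
2\big(L(\bw_t)-L(z)\big)\ge-3\tau,\qquad F_t\ge\gamma\|\delta_t\|^2-3\tau .
\end{equation}

We show by induction that $\varrho_t\le C_1\gamma$ for all $t<s_{\rm drop}$ with $t\le s_{\rm quiet}$, where $C_1$ depends only on the initial bounds. Suppose that this holds before time $t$. By \eqref{eq:osc}, $\varrho_t\le CC_1\gamma$, and the iterates involved remain in $\mathcal U$. At each earlier step, the error term in \eqref{eq:V} is $O(\kappa\gamma^2+\gamma^4)$, hence at most $\tau'/2$. So $V$ rises by at most $8\ell\tau$ over any window or part of a window, by \eqref{eq:Flower}. It falls by at least $\ell\tau'$ over each complete window that is neither first nor quiet. If $i$ windows have begun before $t$, we get
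\[
V_t\le V_s+16\ell\tau-(i-2)\ell\tau',\qquad\text{where }\ell\tau=O(\gamma^2/\Lambda^7).
\]
On the other hand, \eqref{eq:F} and \eqref{eq:Flower} give
\[
\|\bw_t-z\|^2+\tfrac12\|\delta_t\|^2\le V_t+3\tau+O(\varrho_t^3)=V_t+o(\gamma^2).
\]
These two bounds close the induction. They also show that $i\le C\gamma^2/(\ell\tau')\le C\Lambda^{12}$. Hence
\[
\min(s_{\rm drop},s_{\rm quiet})\le s+\Lambda^{16}/\gamma .
\]
One more application of \eqref{eq:osc} gives $\varrho_t\le C\gamma$ up to and including this time. If $s_{\rm drop}\le s_{\rm quiet}$, the first alternative of Proposition~\ref{prop:epoch} holds with $s'=s_{\rm drop}$.

\subsection{A quiet window}

Suppose now that $s_{\rm quiet}<s_{\rm drop}$, and let $W$ be the first quiet window. On $W$, the numbers $F_t+3\tau$ are nonnegative and have mean at most $3\tau+\tau'$. By \eqref{eq:Flower} and Markov's inequality, this has three consequences.
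\begin{itemize}
\item We have $\sum_{t\in W}\gamma\|\delta_t\|^2\le8\ell\tau$.
\item The first time $t_1\in W$ with $F_{t_1}\le6\tau$ lies in the first half of $W$.
\item At least a fraction $\tau'/(3\tau+2\tau')\ge\Lambda^{-5}/4$ of the times in $W$ satisfy $F_t\le2\tau'$. None of them precedes $t_1$.
\end{itemize}

\paragraph{Choice of the endpoint.} By \eqref{eq:F} and \eqref{eq:Flower}, $\tL_{t_1}-\tL_{s_{\rm quiet}}\le C\gamma^3$. Summing \eqref{eq:tL} gives
\[
\sum_{t\in W,\;t\ge t_1}\|v_t\|^2\le C\ell\gamma^4 .
\]
So there is a time $s'\in W$ with $s'\ge t_1$, $F_{s'}\le2\tau'$ and $\|v_{s'}\|^2\le C\Lambda^5\gamma^4\le\Lambda^6\gamma^4$. Since $M(z)\succeq0$,
\[
L(\bw_{s'})\le L(z)+\tau'\le L(\bw_s)+2\tau' .
\]
Also $s'\ge s+2\ell\ge s+1/\gamma$, because $W$ is not the first window.

\paragraph{The oscillation and the overshoot are small.} We apply Lemma~\ref{lem:lyap} a second time, with the reference point $z'=\bw_{t_1}$. From $F_{t_1}\le6\tau$ we get $L(z')\le L(z)+3\tau$ and $\|\delta_{t_1}\|^2\le9\tau/\gamma$. Hence
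\[
\|r(z')\|\le C(\kappa+\gamma^{3/2}),\qquad V_{t_1}(z')\le C\tau/\gamma\le C\ell\tau .
\]
The error term in \eqref{eq:V} is then at most $\tau$ on $W$. Since $M(z')\succeq-C\gamma I$, \eqref{eq:Flower} gives $F_t(z')\ge-9\tau-C\gamma\|\delta_t\|^2$ on $W$. Summing \eqref{eq:V} from $t_1$ and using \eqref{eq:F}, we obtain
\[
\|\bw_t-z'\|^2+\tfrac12\|\delta_t\|^2\le C\ell\tau\le C\gamma^2/\Lambda^7\qquad(t\in W,\ t\ge t_1).
\]
In particular $\|\delta_{s'}\|\le\gamma/\Lambda$. Moreover $\|w_t-w_{t_1}\|\le C\gamma\Lambda^{-7/2}\le\theta/\ell$ for $t\in[t_1,t_1+\ell]\subset W$. Lemma~\ref{lem:escape} gives $S(w_{t_1})\le2+20\gamma/\Lambda^2$. Since $\bw_{s'}$ is within $C\gamma\Lambda^{-7/2}$ of $w_{t_1}$, we conclude that $S(\bw_{s'})\le2+\gamma/\Lambda$. This is the second alternative of Proposition~\ref{prop:epoch}.\qed

\end{document}
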